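# A SHORT PROOF OF CONVERGENCE FOR THE BERNSTEIN-DURRMEYER REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give an elementary proof of the convergence theorems of Rafajłowicz and Skubalska-Rafajłowicz for the Bernstein-Durrmeyer estimator, with a fixed design and uncorrelated errors of bounded variance. Both the variance and the bias are bounded by means of the variance of the binomial distribution. For Lipschitz functions of exponent $0<\alpha\le1$, a design of mesh of order $1/n$ and a suitable degree, this gives the optimal MISE rate, also in the multivariate case. The original consistency statement is false if arbitrary pointwise defined square integrable functions are allowed. Under its assumptions on the degree and the mesh, we give a necessary and sufficient condition for consistency. The condition holds for all Riemann integrable functions, and for a design-dependent representative of every element of $L^2$.

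2020 Mathematics Subject Classification: 62G08, 62G20, 41A36.

Keywords: nonparametric regression, Bernstein-Durrmeyer polynomials, de Moivre's identity, space-filling curves.

## 1. Introduction and problem statement

Suppose that a function $f\colon X=[0,1]\to\mathbb R$ is to be recovered from the observations

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,2,\dots,n, \tag{1}$$

where the errors are uncorrelated, $E\varepsilon_i=0$ and $E\varepsilon_i^2\le\sigma^2$. For each $n$, the design consists of a partition of $X$ into intervals $X_1,\dots,X_n$ and of nonrandom points $x_i\in X_i$. We write $\Delta_n$ for the largest length of these intervals, and $D$ for the countable set of all points used by the designs, $n=1,2,\dots$

Rafajłowicz and Skubalska-Rafajłowicz [12] introduced the Bernstein-Durrmeyer estimator (BDE)

$$\hat f_n(x)=\sum_{i=1}^n y_i\,w_i(x),\qquad w_i(x)\stackrel{\rm def}{=}\int_{X_i}R_N(x,y)\,dy, \tag{2}$$

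where $N=N(n)\ge1$ and

$$R_N(x,y)=(N+1)\sum_{k=0}^N B_k^{(N)}(x)B_k^{(N)}(y),\qquad B_k^{(N)}(x)=\binom Nk x^k(1-x)^{N-k}. \tag{3}$$

Its accuracy is measured by the mean integrated square error (MISE) $E\|\hat f_n-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm. The main results of [12] are consistency when $N\to\infty$ and $\Delta_n\sqrt N\to0$, the optimal rate in Lipschitz classes, and the multivariate forms of both. Our aim is a simpler proof. We keep the original numbering: Theorem 1, Corollary 1 and Theorem 2.

**Remark 1.** The rates are proved below in full. The consistency statement needs a correction. In [12] it is asserted for every $f\in L^2$, although (1) involves only values of $f$ on the null set $D$. Read as a claim about all pointwise defined functions, it is false (see Section 3). We show that it is true for every element of $L^2$ once the values on $D$ are suitably chosen. For a Riemann integrable function no change of values is needed.

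Section 2 deals with consistency and the rate on the interval. Section 3 explains why the correction cannot be avoided, and Section 4 treats several variables. Appendix A proves the two kernel inequalities used in Section 2. Appendix B contains the choice of values on $D$ and the lower bound.

The argument differs from that of [12] in the following respects.

1) The variance bound in [12] rests on the Legendre expansion of $R_N$ (see [5]), estimates of its eigenvalues and a bound for their sum. Here one telescoping sum suffices.
2) The bias bound in [12] uses the theorem relating the Durrmeyer operator to best polynomial approximation [2], together with the rate of that approximation. Here it follows from Jensen's inequality.
3) The only facts about $B_k^{(N)}$ taken as known are their sum, their integral and the binomial variance. Neither Stirling's formula nor a local limit theorem is needed.

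Related estimators were studied in [3] for densities and in [13], [16] for regression (see [11] for a survey). Analogues of (2) with beta and Dirichlet kernels are analysed in [1], [4], where the goal is an asymptotic expansion of the error for twice differentiable functions. We know of no proof for the estimator (2) other than that in [12]. The difficulties that point values cause for Bernstein operators in $L^p$ are discussed in [7].

Our tools are classical, and the simplification lies in their combination. Bounding the variance by the largest weight is familiar from [14]. The telescoping sum is de Moivre's (see [6], and [9] for its connection with maximal binomial probabilities). It yields a bound on $B_k^{(N)}$ whose sharp form, not needed here, is due to Zeng [18]. Estimating the bias by a second moment is the usual method for positive operators [8], [5].

## 2. Consistency and convergence rate of the estimator

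The kernel $R_N$ is symmetric, and it is a probability density in each variable. Everything in this section follows from this fact and from the inequalities

$$R_N(x,y)\le\sqrt{\frac{N+1}{x(1-x)}}\,,\qquad 0<x<1,\quad y\in X, \tag{4}$$

$$\int_X\!\int_X (x-y)^2R_N(x,y)\,dx\,dy\le\frac1N\,. \tag{5}$$

Each is proved in a few lines in Appendix A.

**Lemma 1.** (Variance). *We have*

$$\int_X\operatorname{var}\big(\hat f_n(x)\big)\,dx\le\pi\sigma^2\Delta_n\sqrt{N+1}.$$

P r o o f. The weights $w_i(x)$ are nonnegative and sum to one. Hence, by (4),

$$\operatorname{var}\big(\hat f_n(x)\big)\le\sigma^2\sum_{i}w_i^2(x)\le\sigma^2\max_i w_i(x)\le\sigma^2\Delta_n\sqrt{\frac{N+1}{x(1-x)}}\,.$$

Now integrate, using $\int_X[x(1-x)]^{-1/2}dx=\pi$. □

Put $\mathbf R_Nu(x)\stackrel{\rm def}{=}\int_XR_N(x,y)u(y)\,dy$. For $0<\alpha\le1$, we write $g\in\operatorname{Lip}(L,\alpha)$ if $|g(x)-g(y)|\le L|x-y|^\alpha$ for all $x,y$.

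**Lemma 2.** (Bias). *Let $u\in L^2(X)$ and $g\in\operatorname{Lip}(L,\alpha)$. Then*

$$\|\mathbf R_Nu\|\le\|u\|,\qquad\|\mathbf R_Ng-g\|\le LN^{-\alpha/2},\qquad\lim_{N\to\infty}\|\mathbf R_Nu-u\|=0 .$$

P r o o f. For $u,v\in L^2(X)$, Jensen's inequality in the variable $y$ gives

$$\|\mathbf R_Nu-v\|^2\le\int_X\!\int_X\big(u(y)-v(x)\big)^2R_N(x,y)\,dx\,dy .$$

Taking $v=0$ proves the first claim. For $u=v=g$, the right hand side is at most $L^2\iint|x-y|^{2\alpha}R_N$. This does not exceed $L^2N^{-\alpha}$, by (5) and the concavity of $t^\alpha$. The first two claims give $\|\mathbf R_Nu-u\|\le2\|u-g\|+LN^{-\alpha/2}$. The third follows, since Lipschitz functions are dense in $L^2(X)$. □

Let $\bar f_n$ be the step function equal to $f(x_i)$ on $X_i$. Then $E\hat f_n=\mathbf R_N\bar f_n$, and so

$$\hat f_n-f=(\hat f_n-E\hat f_n)+\mathbf R_N(\bar f_n-f)+(\mathbf R_Nf-f). \tag{6}$$

**THEOREM 1.** *Let $f\colon X\to\mathbb R$ be square integrable, and suppose that $N(n)\to\infty$ and $\Delta_n\sqrt{N(n)}\to0$. Then*

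$$E\|\hat f_n-f\|^2\to0 \tag{7}$$

*if and only if $\|\mathbf R_N(\bar f_n-f)\|\to0$. In particular, (7) holds*

1) *for every Riemann integrable $f$;*
2) *for every $f\in L^2(X)$, after a suitable redefinition of $f$ on $D$, which depends only on $f$ and on the designs.*

P r o o f. In the norm $(E\|\cdot\|^2)^{1/2}$, the first term of (6) tends to zero by Lemma 1, and the third by Lemma 2. This proves the equivalence.

By Lemma 2, the condition holds whenever $\|\bar f_n-f\|\to0$. Since $\Delta_n\to0$, we have $\bar f_n(x)\to f(x)$ at every continuity point of $f$. A Riemann integrable function is bounded and continuous a.e., so bounded convergence gives Part 1. For Part 2, a redefinition with $\|\bar f_n-f\|\to0$ is constructed in Lemma 3 of Appendix B. □

Below, $a_n\sim b_n$ means that $a_n/b_n$ stays between two positive constants.

**COROLLARY 1.** *If $f\in\operatorname{Lip}(L,\alpha)$, $0<\alpha\le1$, then*

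$$E\|\hat f_n-f\|^2\le\pi\sigma^2\Delta_n\sqrt{N+1}+L^2\big(\Delta_n^\alpha+N^{-\alpha/2}\big)^2. \tag{8}$$

*For $\Delta_n\sim n^{-1}$ and $N(n)\sim n^\beta$, the order of this bound is smallest when $\beta=2/(1+2\alpha)$. In that case $E\|\hat f_n-f\|^2=O\big(n^{-2\alpha/(1+2\alpha)}\big)$, uniformly over the class.*

P r o o f. The first term of (6) has mean zero, and the other two are nonrandom. Thus (8) follows from Lemmas 1 and 2 and from $|\bar f_n-f|\le L\Delta_n^\alpha$.

The bound is of order $n^{\beta/2-1}+n^{-\alpha\beta}+n^{-2\alpha}$. The first term increases with $\beta$ and the second decreases. They are equal at $\beta=2/(1+2\alpha)$, where they dominate the third. □

**Remark 2.** The counterpart of (8) in [12] has $\sqrt\pi/2$ in place of $\pi$. That constant is derived from inequality (9) of [12], namely $\int_XR_N(x,x)\,dx\le\sqrt{\pi(N+1)}/2$, which is slightly too strong: for $N=1$ it reads $4/3\le\sqrt{\pi/2}$. The value of the constant affects neither consistency nor the rates.

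## 3. Counterexamples

The two examples below concern the qualifications in Theorem 1. They are not used in any proof.

**Example 1.** For any sequence of designs, let $f$ be the indicator of $D$. Then $f=0$ a.e., whereas $E\hat f_n\equiv1$. Hence $E\|\hat f_n-f\|^2\ge1$ for all $n$ and $N$, so the redefinition in Part 2 cannot be omitted. No other estimator avoids this problem, because $f$ and the constant $1$ produce the same data. The example works in any dimension.

**Example 2.** Let $f$ be bounded and measurable, but not Riemann integrable. We show that (7) fails for some sequence of designs with intervals of equal length, even under the convention $x_n=1$ of [12].

For such designs $\int_XE\hat f_n=n^{-1}\sum_if(x_i)$, so (7) forces these sums to converge to $\int_Xf$. For $i<n$, choose $x_i$ with $f(x_i)$ within $1/n$ of $\sup_{X_i}f$. Make a second choice with $f(x_i)$ within $1/n$ of $\inf_{X_i}f$. If (7) held for both choices, subtraction would give

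$$\frac1n\sum_{i=1}^n\Big(\sup_{X_i}f-\inf_{X_i}f\Big)\to0 .$$

By the Darboux criterion $f$ would then be Riemann integrable. Thus Part 1 describes exactly those bounded measurable functions for which BDE is consistent under all admissible designs.

## 4. The multivariate case and space-filling curves

We follow the reduction to one variable given in [12]. Let $I_d=[0,1]^d$, with the Euclidean norm $|\cdot|$ and the Lebesgue measure $\mu_d$. Another norm would change only the constants. Of the conditions imposed in [12] on the curve $\Phi\colon I_1\to I_d$, we need three.

C1) $|\Phi(s)-\Phi(t)|\le L_d|s-t|^{1/d}$ for all $s,t\in I_1$.

C2) $\mu_1\big(\Phi^{-1}(A)\big)=\mu_d(A)$ for all Borel sets $A\subset I_d$.

C3) There is a measurable $\Psi\colon I_d\to I_1$ with $\Psi(\Phi(t))=t$ a.e.

The curves of Peano and Hilbert are examples (see [10], [12]). For $d=1$ one can take the identity.

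Partition $I_1$ into intervals $T_1,\dots,T_n$ of largest length $\Delta_n$, and choose $t_i\in T_i$. Observe $f\colon I_d\to\mathbb R$ according to (1) at the points $x_i=\Phi(t_i)$. Again $D$ denotes the set of all these points, $n=1,2,\dots$ The estimator is

$$\tilde f_n(x)=\sum_{i=1}^ny_i\int_{T_i}R_N\big(\Psi(x),\tau\big)\,d\tau .$$

**THEOREM 2.** *Assume C1)–C3). Let $f\colon I_d\to\mathbb R$ be square integrable, let $g=f\circ\Phi$, and let $\bar g_n=g(t_i)$ on $T_i$.*

1) *Suppose that $N(n)\to\infty$ and $\Delta_n\sqrt{N(n)}\to0$. Then $E\|\tilde f_n-f\|^2\to0$ if and only if $\|\mathbf R_N(\bar g_n-g)\|\to0$. This holds for every Riemann integrable $f$, and for every $f\in L^2(I_d)$ after a suitable redefinition on $D$.*
2) *Suppose that $0<\alpha\le1$, $\Delta_n\sim n^{-1}$ and $N(n)\sim n^{2d/(d+2\alpha)}$. Then, uniformly in $f\in\operatorname{Lip}(L,\alpha)$,*
$$E\|\tilde f_n-f\|^2=O\big(n^{-2\alpha/(d+2\alpha)}\big).$$
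*For $L,\sigma>0$ and independent $\mathcal N(0,\sigma^2)$ errors, no estimator attains a better exponent uniformly over this class.*

P r o o f. Let $\hat g_n$ be the estimator (2) computed from the pairs $(t_i,y_i)$, where $y_i=g(t_i)+\varepsilon_i$. By C3), $\tilde f_n\circ\Phi=\hat g_n$ a.e. Hence C2) gives $g\in L^2(I_1)$ and

$$\|\tilde f_n-f\|_{L^2(I_d)}=\|\hat g_n-g\|_{L^2(I_1)} .$$

The equivalence in Part 1 is now Theorem 1 for $g$. If $f$ is bounded and continuous a.e., then so is $g$, by C1) and C2). For a general $f$, Lemma 3 gives a redefinition with $\|\bar g_n-g\|\to0$.

If $f\in\operatorname{Lip}(L,\alpha)$, then $g\in\operatorname{Lip}(LL_d^\alpha,\alpha/d)$ by C1). Corollary 1, with $\alpha/d$ in place of $\alpha$, gives the rate in Part 2. Its optimality is Lemma 4 of Appendix B, which for $d=1$ also shows that the rate in Corollary 1 is optimal. □

## Appendix A

We use the total mass and the variance of the binomial distribution, and the beta integral.

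**BP 1.** $\sum_{k=0}^NB_k^{(N)}(x)=1$.

**BP 2.** $\sum_{k=0}^N(k-Nx)^2B_k^{(N)}(x)=Nx(1-x)$.

**BP 3.** $\int_XB_k^{(N)}(x)\,dx=1/(N+1)$.

By **BP 1** and **BP 3**, the nonnegative symmetric kernel (3) integrates to one in each variable.

P r o o f o f (4). Put $M=N+1$ and $B_M^{(N)}=0$, and omit the argument $x$. For $1\le j\le M$, the definition gives

$$jB_j^{(M)}=MxB_{j-1}^{(N)},\qquad(M-j)B_j^{(M)}=M(1-x)B_j^{(N)} .$$

Since $j-Mx=(1-x)j-x(M-j)$, we obtain

$$(j-Mx)B_j^{(M)}=Mx(1-x)\big(B_{j-1}^{(N)}-B_j^{(N)}\big).$$

Sum over $j>k$, and apply the Schwarz inequality with **BP 1** and **BP 2**:

$$Mx(1-x)B_k^{(N)}=\sum_{j=k+1}^M(j-Mx)B_j^{(M)}\le\sqrt{Mx(1-x)} .$$

Thus each number $MB_k^{(N)}(x)$ is at most $\sqrt{M/(x(1-x))}$. So is $R_N(x,y)$, which is their average with the weights $B_k^{(N)}(y)$. □

P r o o f o f (5). In the $k$th term of (3), use $(x-y)^2\le2(x-k/N)^2+2(y-k/N)^2$. By symmetry, **BP 3** and **BP 2**, the left hand side of (5) is at most

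$$4\int_X\sum_{k=0}^N\Big(x-\frac kN\Big)^2B_k^{(N)}(x)\,dx=\frac4N\int_Xx(1-x)\,dx=\frac2{3N}\,.\qquad\square$$

## Appendix B

Neither lemma below involves Bernstein polynomials. The first replaces the claim, made without proof in [12], that $\|\bar f_n-f\|\to0$ for all $f\in L^2$. We use the notation of Section 4. For Theorem 1, take $d=1$ and $\Phi(t)=t$.

**Lemma 3.** (Values at the design points). *Let $\Phi$ be continuous and satisfy C2), and let $\Delta_n\to0$. Put $z_n(t)=\Phi(t_i)$ for $t\in T_i$. For every square integrable $f$ on $I_d$ there is a function $f^*$, equal to $f$ outside $D$, such that $\|f^*\circ z_n-f^*\circ\Phi\|\to0$.*

P r o o f. Let $u_0=0$, and for $m\ge1$ take a continuous $u_m$ with $\|u_m-f\|\le2^{-m}$. By uniform continuity there are integers $1=n_0<n_1<\cdots$ such that

$$|u_m\circ z_n-u_m\circ\Phi|\le2^{-m}\qquad\text{for all }n\ge n_m .$$

Say that $z\in D$ has level $m$ if the first design containing $z$ has size $n\in[n_m,n_{m+1})$. For such $z$ put $f^*(z)=u_m(z)$.

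If $z_n(t)$ has level $m$, then $n\ge n_m$, and therefore

$$\big|f^*(z_n(t))-f(\Phi(t))\big|\le r_m(t)\stackrel{\rm def}{=}2^{-m}+\big|u_m(\Phi(t))-f(\Phi(t))\big| . \tag{9}$$

By C2), the function $H=\sum_mr_m^2$ is integrable, and for a.e. $t$ we have both $H(t)<\infty$ and $\Phi(t)\notin D$. Fix such a $t$. Each level is a finite set and $z_n(t)\to\Phi(t)\notin D$, so the level of $z_n(t)$ tends to infinity. Since $r_m(t)\to0$, the left hand side of (9) tends to zero.

The square of that left hand side is bounded by $H$, and $f\circ\Phi=f^*\circ\Phi$ a.e. Dominated convergence completes the proof. □

For optimality, [12] refers to Stone [15]. To cover every fixed design and keep the paper self-contained, we include the standard argument of Assouad (see [17, Chapter 2]).

**Lemma 4.** (Lower bound). *Let $L,\sigma>0$ and $0<\alpha\le1$, and let the errors be independent $\mathcal N(0,\sigma^2)$. There is $c=c(d,\alpha,L,\sigma)>0$ such that, for all $x_1,\dots,x_n\in I_d$ and every estimator $F_n$,*

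$$\sup_{f\in\operatorname{Lip}(L,\alpha)}E\|F_n-f\|^2\ge c\,n^{-2\alpha/(d+2\alpha)} .$$

P r o o f. Let $h=1/\lceil n^{1/(d+2\alpha)}\rceil$, and divide $I_d$, up to a null set, into $h^{-d}$ open cubes $Q$ of side $h$. Put $\phi_Q(x)=L\operatorname{dist}(x,\mathbb R^d\setminus Q)^\alpha$. Then $\phi_Q\le Lh^\alpha$ and, by scaling, $\|\phi_Q\|^2=c_1h^{d+2\alpha}$ with $c_1=c_1(d,\alpha,L)>0$. For $\theta_Q\in\{0,1\}$, the function

$$f_\theta=\sum_Q\theta_Q\phi_Q=\max_Q\theta_Q\phi_Q$$

belongs to $\operatorname{Lip}(L,\alpha)$.

At least half of the cubes contain at most $2nh^d$ design points. Fix such a cube $Q$, and let $\theta,\theta'$ differ only at $Q$. The squared distance between the two mean vectors of the data is at most $2nL^2h^{d+2\alpha}\le2L^2$. Hence the two Gaussian densities satisfy

$$\int\min(p_\theta,p_{\theta'})\ge\gamma\stackrel{\rm def}{=}P\Big(|\xi|\ge\frac{L}{\sqrt2\,\sigma}\Big)>0,$$

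where $\xi$ is standard normal. For every value of the data,

$$\int_Q(F_n-f_\theta)^2+\int_Q(F_n-f_{\theta'})^2\ge\tfrac12\|\phi_Q\|^2 .$$

Integrating this inequality against $\min(p_\theta,p_{\theta'})$ shows that the average over $\theta$ of $E_\theta\int_Q(F_n-f_\theta)^2$ is at least $\gamma\|\phi_Q\|^2/4$. Summing over these cubes, we find that the average MISE is at least $\gamma c_1h^{2\alpha}/8$. Since $h\ge\frac12n^{-1/(d+2\alpha)}$, the lemma follows. □

## REFERENCES

[1] CHEN, S. X.: *Beta kernel smoothers for regression curves*, Statist. Sinica **10** (2000), 73–91.

[2] CHEN, W.—DITZIAN, Z.: *Best polynomial and Durrmeyer approximation in $L_p(S)$*, Indag. Math. **2** (1991), 437–452.

[3] CIESIELSKI, Z.: *Nonparametric polynomial density estimation*, Probab. Math. Statist. **9** (1988), 1–10.

[4] DAAYEB, H.—GENEST, C.—KHARDANI, S.—KLUTCHNIKOFF, N.—OUIMET, F.: *On the Dirichlet-kernel Gasser–Müller estimator and its competitors for fixed design regression on the simplex*, arXiv:2502.08461 (2025).

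[5] DERRIENNIC, M. M.: *Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés*, J. Approx. Theory **31** (1981), 325–343.

[6] DIACONIS, P.—ZABELL, S.: *Closed form summation for classical distributions: variations on a theme of de Moivre*, Statist. Sci. **6** (1991), 284–302.

[7] KOLOMOITSEV, YU.: *Approximation by Bernstein operators in discrete and integral $L_p$ metrics*, arXiv:2612.20288 (2026).

[8] LORENTZ, G. G.: *Bernstein Polynomials*, University of Toronto Press, Toronto, 1953.

[9] MATTNER, L.: *Mean absolute deviations of sample means and minimally concentrated binomials*, Ann. Probab. **31** (2003), 914–925.

[10] MILNE, S. C.: *Peano curves and smoothness of functions*, Adv. in Math. **35** (1980), 129–157.

[11] OUIMET, F.: *Asymptotic properties of Bernstein estimators on the simplex*, arXiv:2002.07758 (2020).

[12] RAFAJŁOWICZ, E.—SKUBALSKA-RAFAJŁOWICZ, E.: *Nonparametric regression estimation by Bernstein-Durrmeyer polynomials*, Tatra Mt. Math. Publ. **17** (1999), 227–239.

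[13] STADTMÜLLER, U.: *Asymptotic properties of nonparametric curve estimates*, Period. Math. Hungar. **17** (1986), 83–108.

[14] STONE, C. J.: *Consistent nonparametric regression*, Ann. Statist. **5** (1977), 595–645.

[15] STONE, C. J.: *Optimal global rates of convergence for nonparametric regression*, Ann. Statist. **10** (1982), 1040–1053.

[16] TENBUSCH, A.: *Nonparametric curve estimation with Bernstein estimates*, Metrika **45** (1997), 1–30.

[17] TSYBAKOV, A. B.: *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[18] ZENG, X.-M.: *Bounds for Bernstein basis functions and Meyer-König and Zeller basis functions*, J. Math. Anal. Appl. **219** (1998), 364–376.
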